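# Polynomial-size extended formulations for the multilinear polytope of beta-acyclic hypergraphs can require superlinearly many variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Khajavirad gave a polynomial-size extended formulation for the multilinear polytope of a $\beta$-acyclic hypergraph with $n$ nodes and rank $r$, using at most $(r-2)n$ extended variables. We show that the factor $r-2$ cannot be replaced by a constant, even if many more inequalities are allowed. For all $n,m\ge r\ge4$, we construct a $\beta$-acyclic hypergraph with $n$ nodes, at most $n$ edges and rank at most $r$, for which every linear extended formulation with at most $m$ inequalities has $\Omega(n\log r/(\log\log m)^{11})$ variables. For the hypergraphs constructed, this is tight up to the power of $\log\log m$.

## 1 Introduction

In binary polynomial optimization one maximizes a multilinear polynomial over $\{0,1\}^V$. The monomials of degree at least two form the edge set of a hypergraph $G=(V,E)$, whose *rank* is the largest size of an edge. Giving each monomial its own variable turns the problem into the maximization of a linear function over the *multilinear set*

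$$\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

Its convex hull $\mathrm{MP}_G$ is the *multilinear polytope* [6]. We identify $z_{\{v\}}$ with $z_v$, and $\log$ denotes the binary logarithm.

An *extended formulation* of $\mathrm{MP}_G$ is a system of linear inequalities and equations, in $z$ and some further *extended variables*, whose solution set projects onto $\mathrm{MP}_G$. We allow arbitrary real coefficients and any number of equations. The extended variables need not represent monomials.

### 1.1 Extended formulations and hypergraph acyclicity

A node is a *nest point* if the edges containing it form a chain under inclusion. To *remove* a node, we delete it from $V$ and from all edges, and discard the edges of size less than two. A hypergraph is *$\beta$-acyclic* if and only if its nodes can be removed one by one, each being a nest point at the time of its removal [12].

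In [7], the authors show that $\mathrm{MP}_G$ can have exponentially many facets already for the smaller class of $\gamma$-acyclic hypergraphs. Optimization over $\beta$-acyclic hypergraphs is nevertheless possible in strongly polynomial time [5]; see also [3]. In [8], Del Pia and Khajavirad prove that if $G$ is $\beta$-acyclic of rank $r$, then $\mathrm{MP}_G$ has an extended formulation with at most $(3r-4)|V|+4|E|$ inequalities and at most $(r-2)|V|$ extended variables. Polynomial-size formulations for larger classes appear in [4, 9, 10], and [11] is a survey.

These results describe two extremes: no extended variables and exponentially many inequalities, or about $r|V|$ extended variables and few inequalities. They leave open whether $O(|V|+|E|)$ variables and polynomially many inequalities always suffice.

The usual lower bound methods do not settle this question. Bounds on nonnegative rank [22], and the exponential bounds of [10] for hypergraphs with cycles, concern the number of inequalities. A bound on the number of variables can be obtained by counting faces, in the spirit of [16]: a formulation with $m$ inequalities and $k$ extended variables yields at most $m^{k+1}$ facets. A trade-off of the same shape is known for CNF encodings of parity [13]. However, a $d$-dimensional 0/1 polytope has $2^{O(d\log d)}$ facets [14], and $m>d$. Hence this count can never show that more than $O(d)$ variables are needed.

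### 1.2 Our contribution

We answer the question in the negative.

**Theorem 1.** *There is a constant $c>0$ such that, for all integers $n,m\ge r\ge4$, there exists a $\beta$-acyclic hypergraph $G$ with $n$ nodes, at most $n$ edges and rank at most $r$, with the following properties.*

*(i) Every extended formulation of $\mathrm{MP}_G$ with at most $m$ inequalities has at least*

$$\frac{c\,n\log r}{(\log\log m)^{11}}$$

*variables in total.*

*(ii) $\mathrm{MP}_G$ has an extended formulation with $O(n\log r)$ variables and inequalities.*

The hypergraph depends on $m$, and the bound is superlinear when $\log r$ grows faster than $(\log\log m)^{11}$. We have not optimized the exponent. Part (ii) shows that the analysis of our examples is nearly tight; we prove no new upper bound for other hypergraphs. Two choices of $m$ are of particular interest.

**Corollary 1.** *For all large $n$ there is a $\beta$-acyclic hypergraph with $n$ nodes and at most $n$ edges for which every extended formulation with at most $n^{\log n}$ inequalities has $\Omega(n\log n/(\log\log n)^{11})$ extended variables.*

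**Corollary 2.** *For every $a>0$ there is $b>0$ such that, for all large $n$, there is a $\beta$-acyclic hypergraph with $n$ nodes and at most $n$ edges for which every extended formulation with at most $an$ extended variables has more than $2^{2^{b(\log n)^{1/11}}}$ inequalities.*

By Corollary 1, if the bound $(r-2)|V|$ of [8] is replaced by $\varphi(r)(|V|+|E|)$ with $\varphi$ nondecreasing, and the size is to remain polynomial, then $\varphi(r)\ge(\log r)^{1-o(1)}$. By Corollary 2, a linear number of variables can force the number of inequalities above every quasi-polynomial.

The proof has two ingredients. The first, Theorem 2, applies to any polytope. It shows that if the slacks of a random valid inequality at a set $X$ of points fluctuate almost independently on small subsets of $X$, then a formulation with few inequalities needs nearly $|X|$ variables. The second is a $\beta$-acyclic hypergraph in which $X$ is much larger than the dimension. Its edges are directed paths in a rooted forest.

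**Outline.** Section 2 proves the general criterion. Section 3 constructs the hypergraphs and a family of valid inequalities. Section 4 combines the two to prove Theorem 1 and its corollaries.

## 2 The dimension of nonnegative generating sets

We start with the factorization argument of Yannakakis [22], keeping track of the linear rank.

**Lemma 1.** *Suppose that a polytope $P$ has an extended formulation with $m$ inequalities and $D$ variables in total. Let $z^x$, $x\in X$, be finitely many points of $P$. Then there are $m+1$ nonnegative vectors in $\mathbb R^X$, spanning a space of dimension at most $D+1$, whose cone contains $(F(z^x))_{x\in X}$ for every affine function $F$ that is nonnegative on $P$.*

*Proof.* Lift each $z^x$ to a solution of the formulation. Take the all-ones vector and, for each inequality, the vector of its slacks at the lifted points. These vectors are evaluations of affine functions of $D$ variables, so their span has dimension at most $D+1$. By Farkas' lemma, $F$ agrees on the solution set with a nonnegative combination of the slacks and the constant $1$. ∎

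For $u\in\mathbb R^X$ and $S\subseteq X$, we write $u(S)=\sum_{x\in S}u(x)$. The Euclidean norm is denoted by $\|\cdot\|$.

**Theorem 2.** *Let $C,\sigma\ge1$ and $m\ge2$, and let $\Lambda$ be an integer with $2^\Lambda\ge10^{12}C^2\sigma^2\log m$. Let $X$ be a finite set, and let $u$ be a random vector in $[-C,C]^X$ such that*

*(a) $\mathbb E\|u\|^2\ge|X|/4$;*

*(b) $\mathbb E\,e^{\langle v,u\rangle}\le e^{\sigma^2\|v\|^2/2}$ for every $v\in\mathbb R^X$ with at most $2^{3\Lambda}$ nonzero entries.*

*Let $\mathcal G$ be a set of at most $m$ nonnegative vectors whose cone always contains $C\mathbf 1+u$. Then*

$$\dim\operatorname{span}\mathcal G\ \ge\ \frac{|X|}{10^{12}\,C^6\sigma^2\Lambda^3}.$$

The vector $C\mathbf 1+u$ is correlated with $u$, so the generators used to express it must be correlated with $u$ on average. We show that this is impossible if their span is small, because their level sets can then be approximately recovered from short samples. The sampling step is Maurey's empirical method [19], applied at several scales as in work on the restricted isometry property [17]. Recovering a set from a short sample is also the idea behind the container method [2, 20].

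*Proof.* Discard zero vectors and scale each $g\in\mathcal G$ so that $g(X)=1$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\mathcal G$, and let $D=\operatorname{tr}\Pi$ be the dimension of this space. Define

$$\eta=\frac1{1000C},\qquad \zeta=\frac{9\sigma^2\Lambda}{\eta},\qquad \kappa(g)=\sum_{y\in X}g(y)\Pi_{yy}.$$

Let $g^0$ be the entrywise minimum of $g$ and $2^{-\Lambda}$. We first deal with this part of $g$. It is the only place where the bound on $|\mathcal G|$ is used.

**Claim 1.** *The random variable $Z=\max\{0,\max_{g\in\mathcal G}\langle g^0,u\rangle\}$ satisfies $\mathbb EZ\le\eta$.*

*Proof of claim.* The vector $g^0$ is a convex combination of vectors $2^{-\Lambda}\mathbf 1_S$ with $|S|\le2^\Lambda$. By convexity and (b), for $s>0$ we have

$$e^{s\mathbb EZ}\le\mathbb Ee^{sZ}\le(m+1)\exp\big(s^2\sigma^22^{-\Lambda}/2\big).$$

Optimizing over $s$ gives $\mathbb EZ\le\sigma\sqrt{2^{1-\Lambda}\ln(m+1)}\le\eta$. ⋄

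Let $\Pi'$ be obtained from $\Pi$ by setting to zero all entries of absolute value less than $\delta=4^{-\Lambda}$. Since $\sum_y\Pi_{xy}^2=\Pi_{xx}\le1$, each row and each column of $\Pi'$ has at most $t=16^\Lambda$ nonzero entries.

For a multiset $Y$ of elements of $X$, let $w_Y$ be the sum of the corresponding columns of $\Pi'$. A *container* of $Y$ is a set of the form $\{x:w_Y(x)\ge\theta\}$, with $\theta>0$, that has at most $2^{3\Lambda}$ elements.

**Claim 2.** *There is a set $B\subseteq X$, depending on $u$, such that $\mathbb E|B|\le2^{1-\Lambda}|X|$ and the vector $u'=u-\eta\mathbf 1-C\mathbf 1_B$ satisfies $u'(S)\le\zeta|Y|$ for every multiset $Y$ and every container $S$ of $Y$.*

*Proof of claim.* Call $y,y'$ *linked* if $y=y'$ or if some row of $\Pi'$ is nonzero in both columns. Each element is linked to at most $2t^2$ elements. A multiset is *connected* if the links among its members form a connected graph.

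A connected multiset of size $k$ is specified by a rooted plane tree with $k$ vertices, labelled so that adjacent labels are linked. Hence there are at most $|X|(8t^2)^k$ of them. Each has at most $kt$ nonempty containers, each of size at most $kt$. The sizes of all these containers therefore sum to at most

$$|X|(8t^2)^k(kt)^2\le|X|(32t^4)^k\le|X|\,2^{17\Lambda k}.$$

Call a nonempty container $S$ of a connected multiset of size $k$ *bad* if $u(S)>\eta|S|+\zeta k$. By (b) and the exponential Markov inequality, this has probability at most

$$\exp\Big(-\frac{(\eta|S|+\zeta k)^2}{2\sigma^2|S|}\Big)\le\exp\Big(-\frac{2\eta\zeta k}{\sigma^2}\Big)\le2^{-18\Lambda k}.$$

Let $B$ be the union of all bad containers. Then $\mathbb E|B|\le|X|\sum_{k\ge1}2^{-\Lambda k}\le2^{1-\Lambda}|X|$.

Suppose that $Y$ is connected. If $S$ is not bad, then $u'(S)\le\zeta|Y|$ by definition. If $S$ is bad, then $S\subseteq B$ and $u'(S)\le0$. For a general $Y$, the vectors $w_{Y'}$ of its connected components $Y'$ have disjoint supports. Thus $S$ is a disjoint union of containers, one for each component, and we add the inequalities. ⋄

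**Claim 3.** *For every $g\in\mathcal G$, we have $\langle g-g^0,u'\rangle\le25\eta+27C^2\sigma^2\Lambda^3\eta^{-3}\kappa(g)$.*

*Proof of claim.* Write $\kappa=\kappa(g)$, $\rho=\eta/(\zeta\Lambda)$ and $\varepsilon=\eta/C$. For $i=1,\dots,\Lambda$, let $I_i=(2^{-i},2^{1-i}]$, and let $\psi_i(a)$ be the length of $\{\theta\in I_i:\theta\le a\}$. Applying $\psi_i$ entrywise, we have $g-g^0=\sum_i\psi_i(g)$.

Fix $i$, and let $k=\lfloor\rho2^i\rfloor$. Choose a random column of $\Pi$, taking column $y$ with probability $g(y)$. Its mean is $\Pi g=g$, and its expected squared norm is $\kappa$. If $k\ge1$, then by taking $k$ independent samples we find a multiset $Y$ of size $k$ whose average column $b_i$ satisfies $\|b_i-g\|^2\le\kappa/k$. In this case put $b_i'=w_Y/k$. If $k=0$, put $b_i=b_i'=0$, and note that $\|g\|^2\le\kappa$. In both cases,

$$\|b_i-g\|^2\le2^{1-i}\kappa/\rho,\qquad\|b_i-b_i'\|_\infty\le\delta,\qquad\|b_i\|\le1.$$

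For $\theta\in I_i$, we have $b_i\ge2^{-\Lambda-1}$ on the set $\{b_i'\ge\theta\}$. This set thus has at most $4^{\Lambda+1}\le2^{3\Lambda}$ elements, so it is empty or a container of $Y$. By Claim 2,

$$\langle\psi_i(b_i'),u'\rangle=\int_{I_i}u'(\{b_i'\ge\theta\})\,d\theta\le2^{-i}\zeta k\le\eta/\Lambda.\tag{1}$$

Next we bound $\|\psi_i(g)-\psi_i(b_i')\|_1$. Let $n_i$ be the number of coordinates with $g(x)\ge2^{-i-1}$. Since $\psi_i$ is 1-Lipschitz, these coordinates contribute at most

$$\sqrt{n_i}\,\|b_i-g\|+n_i\delta\le2\varepsilon\,n_i2^{-i}+\frac{\kappa}{2\varepsilon\rho},$$

where we used the AM–GM inequality and $\delta\le\varepsilon2^{-i}$. Any other coordinate contributes at most $2^{-i}$, and it contributes only if $b_i(x)-g(x)\ge2^{-i-2}$. These coordinates therefore contribute at most $2^{i+4}\|b_i-g\|^2\le32\kappa/\rho$ in total.

We have $\sum_in_i2^{-i}\le4g(X)=4$ and $32\le1/(2\varepsilon)$. Hence

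$$\sum_i\|\psi_i(g)-\psi_i(b_i')\|_1\le8\varepsilon+\frac{\Lambda\kappa}{\varepsilon\rho}.$$

The claim follows from this bound, (1), and $\|u'\|_\infty\le3C$. ⋄

By Claim 3 and the definitions of $u'$ and $Z$, every $g\in\mathcal G$ satisfies

$$\langle g,u\rangle\le Z+26\eta+C\,g(B)+27C^2\sigma^2\Lambda^3\eta^{-3}\kappa(g).\tag{2}$$

Write $f=C\mathbf 1+u=\sum_g\lambda_gg$ with $\lambda\ge0$. Since $0\le f\le2C$, we have

$$\sum_g\lambda_g\le2C|X|,\qquad\sum_g\lambda_g\,g(B)\le2C|B|,\qquad\sum_g\lambda_g\kappa(g)\le2CD.$$

Condition (b) implies $\mathbb Eu=0$, so $\mathbb E\langle f,u\rangle=\mathbb E\|u\|^2\ge|X|/4$. Summing (2) with weights $\lambda_g$ and then taking expectations, we obtain

$$\frac{|X|}4\le\big(54C\eta+4C^22^{-\Lambda}\big)|X|+54\cdot10^9\,C^6\sigma^2\Lambda^3D.$$

The expression in parentheses is less than $1/8$, and the theorem follows. ∎

## 3 The multilinear polytope of clocked trees

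Throughout this section we fix integers $p\ge2$ and $h$ with $2\le h\le2^p$, and set

$$q=2p,\qquad J=2^{5p^2},\qquad N=J^h.$$

We first construct about $hN/q$ unit vectors in $\mathbb R^N$ whose Gram matrix has small norm on every small subset. We then show that a constant fraction of them arise as slacks in the multilinear polytope of a hypergraph with $O(N)$ nodes and edges.

### 3.1 Items

**Lemma 2.** *There are integers $\alpha_\tau$, $\tau\in\{0,1\}^q$, such that for every nonzero integer vector $(k_\tau)$ with $\sum_\tau|k_\tau|\le p$, the number $2\sum_\tau k_\tau\alpha_\tau$ is not congruent modulo $J$ to an integer in $[-p,p]$.*

*Proof.* Choose the $\alpha_\tau$ independently and uniformly modulo $J$. For a fixed vector, each residue is attained with probability at most $2p/J$. There are at most $(2^{q+1}+1)^p\le2^{3p^2}$ vectors, and $2^{3p^2}(2p+1)2p<J$. ∎

Consider the complete $J$-ary tree of height $h$. It has $N$ leaves, which have height $0$. The children of each node are numbered $0,\dots,J-1$. The *type* of a node is the word in $\{0,1\}^q$ formed by the parities of the last $q$ child numbers on its path from the root, padded with zeros on the left.

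A node $\nu$ of height $\ell$ has $(J-1)^\ell$ *items*, indexed by the words in $\{0,\dots,J-2\}^\ell$ and ordered lexicographically. Items of different nodes are distinct objects. For $\ell\ge1$ and a word $i$ of length $\ell-1$, the items $(i,0),\dots,(i,J-2)$ form *block $i$* of $\nu$.

In each block the children of $\nu$ are arranged in a cyclically shifted order. Let $\tau$ be the type of $\nu$, and let $\pi\in\{0,1\}$ be the parity of the last digit of $i$, with $\pi=0$ if $i$ is empty. For $a=0,\dots,J-1$, the child in *position* $a$ of block $i$ is the one numbered $a+2\alpha_\tau\pi$ modulo $J$. The two *parts* of the item $(i,a)$ are the items $i$ of the children in positions $a$ and $a+1$.

One of these two children has an even number and the other an odd number. Hence, for an item $x$ of height $\ell$ and a word $\omega\in\{0,1\}^k$ with $k\le\ell$, there is a unique item $x[\omega]$ reached from $x$ by passing to a part $k$ times, through children of parities $\omega_1,\dots,\omega_k$. For $k=\ell$ we reach $2^\ell$ distinct leaves. We denote their set by $L(x)$, and define the unit vector

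$$a_x=2^{-\ell/2}\,\mathbf 1_{L(x)}\in\mathbb R^N.$$

**Proposition 1.** *(i) Let $S$ be a set of at most $2^p$ items whose heights are multiples of $q$. Then the matrix $(\langle a_x,a_y\rangle)_{x,y\in S}$ has operator norm at most $17p^2$.*

*(ii) If $x$ is an item of height $\ell<h$, then $\sum_y\langle a_x,a_y\rangle^2\le60h$, where $y$ ranges over the items of height $\ell$.*

*Proof.* Items of distinct nodes of the same height give orthogonal vectors, and a leaf has only one item. We therefore first fix a node $\nu$ of height $\ell\ge1$ and consider its items. For $1\le k\le\ell$, define

$$A_k(x,y)=2^{-k}\,\big|\{\omega\in\{0,1\}^k:x[\omega]=y[\omega]\}\big|.$$

This matrix is an average of matrices of equivalence relations, so it is nonnegative and positive semidefinite. A leaf determines the parities on its path, so $A_\ell(x,y)=\langle a_x,a_y\rangle$.

Write $x=(x_\ell,\dots,x_1)$ and put $x_{\ell+1}=0$. Let $[a]_b$ denote the element of $\{a,a+1\}$ of parity $b$. The $j$-th step from $x$ along $\omega$ goes to the child numbered

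$$c_j(x,\omega)=[x_j]_{\omega_j}+2\alpha_{\tau_j(\omega)}\,(x_{j+1}\bmod2)\pmod J,\tag{3}$$

where $\tau_j(\omega)$ consists of the last $q$ symbols of the word obtained by appending $\omega_1\dots\omega_{j-1}$ to the type of $\nu$. For $\omega$ of length $k$, we have $x[\omega]=y[\omega]$ if and only if $c_j(x,\omega)=c_j(y,\omega)$ for all $j\le k$ and $x_j=y_j$ for all $j>k$.

We bound the eigenvalues by the trace method.

**Claim 4.** *For $2\le s\le p$,*

$$(A_k^s)(x,x)\le\sum_{\omega^1,\dots,\omega^s\in\{0,1\}^k}2^{-(n_1+\dots+n_{k-1})},$$

*where $n_j$ is the number of distinct words among $\tau_j(\omega^1),\dots,\tau_j(\omega^s)$.*

*Proof of claim.* Fix $\omega^1,\dots,\omega^s$. We count the sequences $x=x^0,x^1,\dots,x^s=x$ with $x^{i-1}[\omega^i]=x^i[\omega^i]$ for all $i$. Put

$$\epsilon^i_j=(x^i_j\bmod2)-(x^{i-1}_j\bmod2),\qquad1\le j\le k.$$

The numbers $|\epsilon^i_j|$ determine the sequence. Indeed, given $x^{i-1}$, they determine the parities of all digits of $x^i$. Then (3) determines $[x^i_j]_{\omega^i_j}$, and this number and the parity of $x^i_j$ determine $x^i_j$.

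Fix $j\le k-1$, and add the congruences $c_j(x^i,\omega^i)-c_j(x^{i-1},\omega^i)\equiv0$ over $i$. The difference $[x^i_j]_{\omega^i_j}-[x^{i-1}_j]_{\omega^i_j}$ is within $1$ of $x^i_j-x^{i-1}_j$, and the latter differences sum to zero. Hence $2\sum_i\alpha_{\tau_j(\omega^i)}\epsilon^i_{j+1}$ is congruent to an integer in $[-s,s]$.

By Lemma 2, for each $\tau$, the numbers $\epsilon^i_{j+1}$ with $\tau_j(\omega^i)=\tau$ sum to zero. In particular, an even number of them are nonzero. This leaves at most $2^{s-n_j}$ choices for $(|\epsilon^i_{j+1}|)_i$. There are at most $2^s$ choices for $(|\epsilon^i_1|)_i$. So there are at most $2^{ks-(n_1+\dots+n_{k-1})}$ sequences, and each contributes $2^{-ks}$. ⋄

**Claim 5.** *If $k\le q$, every principal submatrix of $A_k$ of order at most $2^p$ has norm at most $16p^2$.*

*Proof of claim.* Apply Claim 4 with $s=p$. As $k\le q$, the sum $n_1+\dots+n_{k-1}$ is the number of distinct prefixes of length at most $k-2$ of the words $\omega^i$, including the empty prefix when $k\ge2$. We sum over the words one at a time, charging a factor $1/2$ for each new prefix.

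The first word contributes a factor $2$, as does every word if $k=1$. For a later word, there are at most $pk$ choices for its longest prefix that has already been counted. If this prefix has length $l$, it has at most $2^{k-l}$ completions, each with $k-2-l$ new prefixes. So the word contributes at most $4pk\le8p^2$.

Thus $(A_k^p)(x,x)\le(8p^2)^p$. Since $A_k$ is nonnegative, the $p$-th power of the submatrix has trace at most $2^p(8p^2)^p$. The submatrix is positive semidefinite, and the claim follows. ⋄

**Claim 6.** *If $\ell>q$, all entries of $A_\ell-A_q$ lie in $[0,2^{-p}]$.*

*Proof of claim.* If $x_j=y_j$ for all $j>q$, then $A_\ell(x,y)=A_q(x,y)$. Otherwise $A_q(x,y)=0$. In this case let $j>q$ be the largest index with $x_j\ne y_j$, and suppose that $x[\omega]=y[\omega]$ for some $\omega\in\{0,1\}^\ell$.

Equality of the numbers $c_j$ gives $[x_j]_{\omega_j}=[y_j]_{\omega_j}$, so $x_j$ and $y_j$ have different parities. Equality of the numbers $c_{j-1}$ then shows that $x_{j-1}-y_{j-1}\pm2\alpha_{\tau_{j-1}(\omega)}$ is congruent to $-1$, $0$ or $1$, where the sign does not depend on $\omega$. By Lemma 2, at most one value of $\tau_{j-1}(\omega)$ has this property. This fixes at least $q-1$ symbols of $\omega$, so $A_\ell(x,y)\le2^{1-q}\le2^{-p}$. ⋄

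We now prove (i). If the heights of $x$ and $y$ differ by at least $q$, then $0\le\langle a_x,a_y\rangle\le2^{-q/2}=2^{-p}$. By Claims 5 and 6, the matrix in (i) is therefore the sum of a block diagonal matrix of norm at most $16p^2$, with one block for each node, and a matrix with entries in $[0,2^{-p}]$. The second matrix has norm at most $1$.

For (ii), the case $\ell=0$ is trivial. For $\ell\ge1$, Claim 4 with $s=2$ and $k=\ell$ gives

$$\sum_y\langle a_x,a_y\rangle^2\le4\,\mathbb E\,2^R,$$

where $R$ counts the indices $j\le\ell-1$ with $\tau_j(\omega)=\tau_j(\omega')$, for independent uniform words $\omega,\omega'\in\{0,1\}^\ell$.

Consider the maximal intervals on which $\omega$ and $\omega'$ agree. The initial interval, of length $l\ge0$, contributes at most $l+1$ to $R$. Any other interval, of length $l'$, contributes at most $l'-q+1$ if $l'\ge q$, and nothing otherwise. The words agree on a given family of disjoint intervals of total length $l''$ with probability $2^{-l''}$. There are at most $h^2\le2^q$ intervals. Summing over $l$ and over all families of further intervals of length at least $q$, we obtain

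$$\mathbb E\,2^R\le2(\ell+1)\big(1+2^{1-q}\big)^{2^q}\le2e^2h\le15h.\qquad∎$$

### 3.2 The hypergraph

The *states* of a node are its items, in order, together with one *gap* before the first item, one after the last, and one between any two consecutive items.

A state of a node $\nu$ determines a state of each child $\mu$, as follows. The item $i$ of $\mu$ is a part of one item, or of two consecutive items, in block $i$ of $\nu$. We map these items, and the gap between them if there are two, to the item $i$ of $\mu$. Every remaining state of $\nu$ is mapped to the unique gap of $\mu$ that makes the map nondecreasing. Thus:

- If $\nu$ is at an item, exactly two children are at items, and these items are its parts.
- If $\nu$ is at the gap between $(i,a-1)$ and $(i,a)$, the child in position $a$ of block $i$ is at its item $i$, and all other children are at gaps.
- If $\nu$ is at any other gap, all children are at gaps.

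**Example 1.** For illustration, take $J=4$. Block $i$ then looks as follows.

| State of $\nu$ | $(i,0)$ | gap | $(i,1)$ | gap | $(i,2)$ |
|---|---|---|---|---|---|
| Positions of the children at an item | $0,1$ | $1$ | $1,2$ | $2$ | $2,3$ |

Number the states of the root $0,1,\dots,T$, where $T=2(J-1)^h$, and call them *times*. A time determines the state of every node. Every item below the root is a part of an item of the parent node. Hence each item occurs at some time when all ancestors of its node are also at items. By monotonicity, a leaf $\lambda$ is at its item precisely during an interval of times $b_\lambda\le s<e_\lambda$, where $1\le b_\lambda<e_\lambda\le T$.

An item $x$ of a node $\mu$ is *exposed* if, at some time, $\mu$ is at $x$, the parent of $\mu$ is at a gap, and all higher ancestors are at items. Let $X$ be the set of exposed items whose height is a multiple of $q$ and at most $h-2$.

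**Lemma 3.** *We have $|X|\ge N/2$ and $|X|\ge hN/(8p)$.*

*Proof.* Let $\ell\le h-2$. Choose a node $\nu'$ of height $\ell+2$, a word $i$ of length $\ell+1$ with last digit at most $J-3$, and a child $\nu$ of $\nu'$ whose position in block $i$ is at most $J-3$. Take a time when $\nu'$ is at $(i,J-2)$ and all its ancestors are at items.

At this time $\nu$ is at the gap following its item $i$. This gap lies inside a block, so it exposes an item of a child of $\nu$. Distinct choices expose distinct items. Hence the number of exposed items of height $\ell$ is at least

$$J^{h-\ell-2}(J-1)^\ell(J-2)^2\ge N(1-2h/J)\ge N/2.$$

Finally, $X$ uses $\lfloor(h-2)/q\rfloor+1\ge h/(4p)$ heights. ∎

We now define the hypergraph $H$, which we call a *clocked tree*. Its nodes are the nodes of the tree together with *clock nodes* $w_1,\dots,w_T$. Let $W_s=\{w_1,\dots,w_s\}$, and let $P_\nu$ be the set of nodes on the path from the root to $\nu$. The edges of $H$ are the sets of size at least two among

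$$W_s\ \ (1\le s\le T),\qquad P_\nu\ \ (\nu\text{ a tree node}),\qquad P_\lambda\cup W_{b_\lambda},\ \ P_\lambda\cup W_{e_\lambda}\ \ (\lambda\text{ a leaf}).$$

If we place $w_1,w_2,\dots$ successively above the root, all edges become directed paths.

**Lemma 4.** *The hypergraph $H$ is $\beta$-acyclic, and has at most $4N$ nodes and $6N$ edges. The polytope $\mathrm{MP}_H$ has an extended formulation with $O(hN)$ variables and inequalities.*

*Proof.* The counts follow because the tree has at most $2N$ nodes and $T\le2N$. Remove the tree nodes in order of increasing height, and then $w_T,\dots,w_1$. When $\nu$ is removed, the edges containing it have the form $P_\nu\cup W_s$ with $s\ge0$, and so form a chain. When a clock node is removed, all edges have the form $W_s$. Hence $H$ is $\beta$-acyclic.

Let $H'=(V,E')$ be obtained from $H$ by adding all edges that appear during these removals. By [8, Lemma 2 and Theorem 7], the multilinear polytope of a hypergraph obtained in this way is described by at most $2|V|+4|E'|$ inequalities. It projects onto $\mathrm{MP}_H$. Each added edge has the form $P_\nu\cup W_s$, where $\nu$ is a proper ancestor of a leaf $\lambda$ and $s\in\{b_\lambda,e_\lambda\}$. So at most $2hN$ edges are added. ∎

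### 3.3 Valid inequalities

For $C>0$, define

$$K_C=\{\xi\in\mathbb R^N:|\langle a_x,\xi\rangle|\le C\text{ for every item }x\text{ of every node}\}.$$

We denote the height of an item $x$ by $\ell(x)$.

**Proposition 2.** *There are points $z^x\in\mathcal S_H$, $x\in X$, with the following property. For every $C>0$ and $\xi\in K_C$, there is an affine function $F$, nonnegative on $\mathrm{MP}_H$, such that $F(0)=0$ and*

$$F(z^x)=2^{\ell(x)/2}\big(C+\langle a_x,\xi\rangle\big)\qquad\forall x\in X.$$

*Proof.* Let $\theta_\ell=C2^{\ell/2}$ and $M_\ell=\theta_\ell+\dots+\theta_h$. Since $\xi\in K_C$, we have $|\xi(L(x))|\le\theta_{\ell(x)}$ for every item $x$.

We assign to each tree node $\nu$ a cost $\phi_\nu(s)$ at time $s$. A leaf $\lambda$ costs $\xi_\lambda-M_0$ if $b_\lambda\le s<e_\lambda$, and $0$ otherwise. A node of height $\ell\ge1$ costs $M_{\ell-1}+\theta_{\ell-1}$ at all times. The least cost of a subtree with root $\nu$ is then given by the recursion

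$$\Phi_\nu(s)=\phi_\nu(s)+\sum_{\mu\text{ child of }\nu}\min\{0,\Phi_\mu(s)\}.$$

**Claim 7.** *If a node $\nu$ of height $\ell$ is at the item $x$ at time $s$, then $\Phi_\nu(s)=\xi(L(x))-M_\ell\le0$. If it is at a gap, then $\Phi_\nu(s)\ge0$.*

*Proof of claim.* We use induction on $\ell$, the case of a leaf being immediate. If $\nu$ is at $x$, only the two parts of $x$ contribute to the sum, so

$$\Phi_\nu(s)=M_{\ell-1}+\theta_{\ell-1}+\xi(L(x))-2M_{\ell-1}=\xi(L(x))-M_\ell\le0.$$

If $\nu$ is at a gap and one child is at an item $y$, then $\Phi_\nu(s)=\theta_{\ell-1}+\xi(L(y))\ge0$. If no child is at an item, then $\Phi_\nu(s)=\phi_\nu(s)>0$. ⋄

For $z\in\mathcal S_H$, let $s(z)$ be the largest $s\ge0$ with $z_{w_1}=\dots=z_{w_s}=1$. Define

$$F(z)=\sum_\nu\phi_\nu(s(z))\,z_{P_\nu}-\min\{0,\Phi_{\rm root}(s(z))\}.$$

The set $\{\nu:z_{P_\nu}=1\}$ is empty or is a subtree containing the root. Hence $F\ge0$ on $\mathcal S_H$. Moreover $F(0)=0$, because the root is at a gap at time $0$.

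On $\mathcal S_H$, the function $F$ agrees with an affine function. Indeed, the term of a non-leaf $\nu$ is a constant multiple of $z_{P_\nu}$. The term of a leaf $\lambda$ equals

$$(\xi_\lambda-M_0)\big(z_{P_\lambda\cup W_{b_\lambda}}-z_{P_\lambda\cup W_{e_\lambda}}\big).$$

The last term depends only on $s(z)$, and so it is affine in the variables $z_{W_s}$, which indicate whether $s(z)\ge s$.

It remains to define $z^x$. Let $x\in X$ be an item of a node $\mu$ of height $\ell$, let $\nu$ be the parent of $\mu$, and let $s$ be a time at which $x$ is exposed. For a node $\nu'$ that is at an item at time $s$, let $U_{\nu'}$ be the largest subtree with root $\nu'$ all of whose nodes are at items. By Claim 7, its cost is $\Phi_{\nu'}(s)$. The set

$$U=U_{\rm root}\cup\{\nu\}\cup U_\mu$$

is a disjoint union, and is a subtree containing the root. Let $z^x$ be the point of $\mathcal S_H$ whose node variables equal $1$ exactly on $U\cup W_s$. This point does not depend on $C$ or $\xi$. Since $\Phi_{\rm root}(s)\le0$, the cost of $U_{\rm root}$ cancels the last term of $F$, and

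$$F(z^x)=\phi_\nu(s)+\Phi_\mu(s)=\theta_\ell+\xi(L(x))=2^{\ell/2}\big(C+\langle a_x,\xi\rangle\big).\qquad∎$$

## 4 Extended formulations with few variables

We now choose $\xi$ at random. Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^N$. We use two classical inequalities.

- **Šidák [21].** The Gaussian measure of a finite intersection of slabs $\{\xi:|\langle a,\xi\rangle|\le C\}$ is at least the product of their measures.
- **Anderson [1].** If $K$ is convex and $K=-K$, then $\gamma(K-w)\le\gamma(K)$ for every $w$.

The use of the first inequality to find vectors satisfying many such constraints is familiar from Gluskin's work [15].

**Lemma 5.** *Let $C^2=40p$, let $\xi$ have the distribution $\gamma$ conditioned on $K_C$, and put $u(x)=\langle a_x,\xi\rangle$ for $x\in X$. Then $\mathbb E\|u\|^2\ge|X|/4$. Moreover, $\mathbb E\,e^{\langle v,u\rangle}\le e^{17p^2\|v\|^2/2}$ for every $v\in\mathbb R^X$ with at most $2^p$ nonzero entries.*

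*Proof.* Let $w=\sum_xv(x)a_x$. By Proposition 1(i), $\|w\|^2\le17p^2\|v\|^2$. Completing the square and applying Anderson's inequality, we obtain

$$\mathbb E\,e^{\langle v,u\rangle}=e^{\|w\|^2/2}\,\frac{\gamma(K_C-w)}{\gamma(K_C)}\le e^{17p^2\|v\|^2/2}.$$

For the first assertion, let $Q=\sum_{x\in X}a_xa_x^{\mathsf T}$, so that $\|u\|^2=\xi^{\mathsf T}Q\xi$ and $\operatorname{tr}Q=|X|$. Let $X_\ell$ be the set of items of height $\ell$ in $X$. By Proposition 1(ii), the part of $Q$ coming from $X_\ell$ has squared Frobenius norm at most $60h|X_\ell|$. The triangle and Cauchy–Schwarz inequalities then give $\|Q\|_F^2\le60h^2|X|$.

We apply the standard lower tail bound for Gaussian quadratic forms [18], whose proof is short. Diagonalizing $Q$ and using $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, we have for $s>0$

$$\int e^{-s\,\xi^{\mathsf T}Q\xi}\,d\gamma\le\exp\big(-s|X|+s^2\|Q\|_F^2\big).$$

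Put $A=N/(1920h^2)$, and note that $A\ge2$. Markov's inequality with $s=|X|/(4\|Q\|_F^2)$, together with $|X|\ge N/2$, gives

$$\gamma\{\xi:\xi^{\mathsf T}Q\xi\le|X|/2\}\le\exp\Big(-\frac{|X|^2}{16\|Q\|_F^2}\Big)\le e^{-A}.$$

There are at most $2hN$ items in total. By Šidák's inequality and $h\le2^p$,

$$\gamma(K_C)\ge\big(1-2e^{-20p}\big)^{2hN}\ge\exp\big(-8hNe^{-20p}\big)\ge e^{-A/2}.$$

Hence, conditioned on $K_C$, the event $\|u\|^2\le|X|/2$ has probability at most $e^{-A/2}\le1/2$. The first assertion follows. ∎

We can now prove the main result.

*Proof of Theorem 1.* Put

$$\Lambda=\lceil2\log\log m\rceil+200,\qquad p=3\Lambda,\qquad C^2=40p,\qquad\sigma^2=17p^2,\qquad J=2^{5p^2}.$$

Then $p=O(\log\log m)$. We also have $2^{\Lambda/2}\ge\log(m+1)$ and $2^{\Lambda/2}\ge10^{12}C^2\sigma^2$, so

$$2^\Lambda\ge10^{12}C^2\sigma^2\log(m+1).\tag{4}$$

If $r<6J^2$, then $\log r=O(p^2)$, and the bound in (i) is at most $n$ for a small enough absolute constant $c$. In this case a hypergraph with $n$ nodes and a single edge of size two has both properties.

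Otherwise, let $h\ge2$ be the largest integer with $6J^h\le r$. Then $h\le\log m\le2^p$. Also $r<6J^{h+1}\le J^{2h}$, so $h\ge(\log r)/(10p^2)$. Let $H$ be the clocked tree with these parameters, and let $N=J^h$.

Let $G$ consist of $k=\lfloor n/(6N)\rfloor\ge n/(12N)$ disjoint copies of $H$, with isolated nodes added to reach $n$ nodes. By Lemma 4, $G$ is $\beta$-acyclic, has at most $n$ edges, and has rank at most $4N\le r$. Its multilinear polytope is a product of copies of $\mathrm{MP}_H$ and of intervals. It therefore has an extended formulation with $O(khN+n)=O(n\log r)$ variables and inequalities. This proves (ii).

For (i), let $X^*$ be the disjoint union of the $k$ copies of $X$. Extend each point $z^x$ of Proposition 2 by zeros to a point of $\mathcal S_G$. Let $u\in[-C,C]^{X^*}$ consist of $k$ independent copies of the vector in Lemma 5. By independence, and since $2^p=2^{3\Lambda}$, it satisfies conditions (a) and (b) of Theorem 2.

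For each outcome, add the $k$ affine functions given by Proposition 2. Their sum is nonnegative on $\mathrm{MP}_G$. Each summand vanishes at the origin, so the sum takes the value $2^{\ell(x)/2}(C+u(x))$ at $z^x$.

Now consider an extended formulation of $\mathrm{MP}_G$ with at most $m$ inequalities and with $D$ variables. Take the vectors given by Lemma 1 and divide their coordinate $x$ by $2^{\ell(x)/2}$. We obtain at most $m+1$ nonnegative vectors, spanning a space of dimension at most $D+1$, whose cone always contains $C\mathbf 1+u$. By (4), Theorem 2 applies. Together with Lemma 3, it gives

$$D+1\ \ge\ \frac{k\,hN/(8p)}{10^{12}C^6\sigma^2\Lambda^3}\ =\ \Omega\Big(\frac{nh}{p^9}\Big)\ =\ \Omega\Big(\frac{n\log r}{(\log\log m)^{11}}\Big).\qquad∎$$

*Proof of Corollaries 1 and 2.* Apply Theorem 1 with $r=n$, and recall that at most $2n$ of the variables are original.

For Corollary 1, take $m=\lceil n^{\log n}\rceil$. Then $\log\log m=O(\log\log n)$, and the $2n$ original variables are negligible for large $n$.

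For Corollary 2, take $b=(c/(a+3))^{1/11}$ and $m=\lfloor2^{2^{b(\log n)^{1/11}}}\rfloor$, which is at least $n$ for large $n$. Every formulation with at most $m$ inequalities then has at least $(a+3)n$ variables, and hence more than $an$ extended variables. ∎
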